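# The Price of Exactness in Euclidean Proximity Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The α-convergent graph (α-CG) of Li, Yan and Lu finds the exact nearest neighbor of every query within distance τ of the data, where the data points are at least 1 apart. In $\mathbb R^m$, this guarantee costs about $\tau^m$ distance computations. We ask how much of the cost is unavoidable. Every proximity graph, with any queue size and any entry point, needs $\Omega(\tau^{m-2})$ distance computations. So does every other search that only compares distances. For $m\ge4$, we give a search of the latter kind with cost $O(\tau^{m-2}+\log\Delta)$, where Δ is the aspect ratio, so the exponent $m-2$ is exact. We then build a graph on the data points alone on which ordinary beam search attains an exponent below $m-2+\frac5{m+2}$. Greedy routing cannot go below $m-1$ on any graph.

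## 1 Introduction

A *proximity graph* (PG) is a directed graph on a set $P$ of data points. To answer a nearest neighbor (NN) query $q$, one walks from an entry vertex toward $q$. The walk keeps either the best point found so far (*greedy routing*) or the best $L$ points (*beam search*). Its standard cost measure is the number of distance computations (NDC).

### 1.1 Known Guarantees and Their Limitations

Most worst-case guarantees for PGs are approximate [11, 15]. Exact answers were obtained for queries within distance τ of the data [17], and the α-CG [14] achieves this in $O(\log\Delta)$ hops. Its pruning rule, however, keeps every edge of length at most $2\tau$. On a grid in $\mathbb R^m$, a single hop therefore costs $\Omega(\tau^m)$.

**Motivation.** For approximate search, Euclidean geometry roughly halves the exponent of the accuracy parameter [6]. Does the same happen to the exponent of τ? What is the best exponent over all pruning rules, and does a longer queue change it?

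### 1.2 Our Contributions

**Table 1: Worst-case NDC for exact search, omitting logarithms.**

| Method | Lower bound | Upper bound |
|---|---|---|
| α-CG [14] | $\tau^m$ | $\tau^m$ |
| Greedy routing, best PG | $\tau^{m-1}$ (Prop. 8) | |
| Beam search, best PG | $\tau^{m-2}$ (Thm. 7) | $\tau^{m-2+5/(m+2)}$ (Thm. 6) |
| Best order-based search, $m\ge4$ | $\tau^{m-2}$ (Thm. 7) | $\tau^{m-2}$ (Thm. 5) |

**A small family of lists.** Our main tool is a structure theorem. For $k$ at least a constant times $\tau^{m-2}$, the queries in a ball of radius τ are served by $O(\tau^m/k)$ fixed lists of data points. For each query that is not very close to the data, some list reaches the NN without leaving the $k$ nearest neighbors. Merging the lists gives the optimal search.

**A graph that beats every greedy index.** We embed the lists in a PG without additional vertices. Its exponent is below $m-1$ for every $m\ge3$. It exceeds the optimum by less than $5/(m+2)$, and we do not close this gap.

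**Lower bounds for all graphs.** The $\Omega(\tau^{m-2})$ bound uses coordinates of high precision. With $O(\log\tau)$-bit coordinates, beam search from an arbitrary entry still needs $\Omega(\tau^{m-3})$. The exponent is thus not halved in either setting.

## 2 Preliminaries

### 2.1 Problem Setting and Notation

Fix $m\ge3$. Hidden constants depend only on $m$. Let $P\subset\mathbb R^m$ be finite with pairwise distances at least 1, let $\tau\ge2$, and put $\Delta=\max\{\operatorname{diam}P,\tau\}$. Write $v_q$ for the NN of $q$ and $\rho_q=|q-v_q|$. The query is *τ-near* if $\rho_q\le\tau$.

Ties are broken in favor of the lexicographically larger point. This is equivalent to replacing $q$ by $q+(\epsilon,\epsilon^2,\dots,\epsilon^m)$ for a small $\epsilon>0$. In the upper bounds, we may therefore assume that the distances from $q$ to $P$ are distinct and that $\rho_q<2\tau$.

### 2.2 Searches and Their Cost

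A search *probes* a data point when it computes that point's distance to $q$. It is *order-based* if it may know $P$ completely but learns about $q$ only the relative order of the probed distances. Its *cost* is the number of distinct points probed up to and including $v_q$. A search of cost at most $T$ can be stopped after $T$ probes, as in [15], and its best point is then the exact NN.

Beam search maintains the $L$ closest probed points. It repeatedly *explores* the closest unexplored one by probing its out-neighbors in their stored order, and stops when none is left. Greedy routing is the case $L=1$. Both are order-based.

### 2.3 Geometric Tools

We use two published results.

* **John's theorem** [12]. Every convex body $S\subset\mathbb R^m$ satisfies $o+E\subseteq S\subseteq o+mE$ for some point $o$ and some ellipsoid $E$ centered at the origin.
* **Paths with low crossing number** [5; 16, Theorem 5.17]. Any $s$ points in $\mathbb R^m$ can be ordered so that every ball separates $O(s^{1-1/m})$ consecutive pairs.

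Let $N_i$ be a maximal subset of $P$ with pairwise distances at least $2^i$, so $N_0=P$. For $i\ge1$, put $\Gamma_i(x)=N_{i-1}\cap B(x,3\cdot2^i)$. This set has $O(1)$ points.

**Lemma 1.** *Suppose $|x-q|\le2^{i+1}$ and $\rho_q\le2^{i-1}$. Then $\Gamma_i(x)$ contains a point $w$ with $|w-v_q|<2^{i-1}$, and hence $|w-q|\le2^i$.*

*Proof.* By maximality, some $w\in N_{i-1}$ has $|w-v_q|<2^{i-1}$. It satisfies $|w-x|\le2^i+2^{i+1}$. ∎

## 3 Prefix Lists

Fix an integer $k$ with $C_0\tau^{m-2}\le k=O(\tau^m)$, where $C_0\ge4^m$ is a large constant. Put $\sigma=k^{1/m}$.

### 3.1 Patches and Sections

**Definition 1 (Patch).** For each power of two $r\in[\sigma,4\tau]$, tile space by cubes of diameter $r/4$. A *patch of scale $r$* consists of the tie-free queries in one cube that have $r/2<\rho_q\le r$.

Fix a nonempty patch. Keep one query for each ordering of $P$ that occurs in it, and call the resulting finite set $\mathcal Q$. For $q\in\mathcal Q$, define
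$$e_q(z)=|z-q|^2-\rho_q^2,\qquad \psi(z)=\max_{p\in\mathcal Q}\big(-e_p(z)\big),\qquad G_q=e_q+\max\{\psi,0\}.$$
Thus $G_q$ is the maximum of $e_q$ and the affine functions $e_q-e_p$. It has the following properties.

* It is convex, is at least $\max\{e_q,0\}$, and is $8r$-Lipschitz on $B(q,4r)$.
* It equals $e_q$ on $P$, because $\psi\le0$ there. In particular, $G_q(v_q)=0$.
* The difference $G_q-G_p=e_q-e_p$ is affine.

Let $g_q>0$ be the smaller of $r\sigma$ and the value of $e_q$ at the $(k+1)$-th nearest point of $q$. If there is no such point, let $g_q=r\sigma$. Every data point with $e_q<g_q$ is among the $k$ nearest. Put $h_q=\eta g_q$, where $\eta\le1/4$ is a constant chosen in Section 3.3.

**Definition 2 (Section).** The *section* of $q$ is $S_q=\{z:G_q(z)\le h_q\}$.

We have $S_q\subseteq B(q,\sqrt2\,r)$. Convexity and $G_q(v_q)=0$ give
$$\{G_q\le\lambda h_q\}\subseteq v_q+\lambda(S_q-v_q)\qquad\text{for }\lambda\ge1.\tag{1}$$

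The threshold $\tau^{m-2}$ comes from the next lemma.

**Lemma 2.** *The section $S_q$ has volume $\Omega(k)$ and contains a ball of radius $\Omega(1+h_q/r)$.*

*Proof.* By (1), it suffices to prove this for $K=\{G_q\le g_q\}$. The Lipschitz bound gives $K\supseteq B(v_q,g_q/8r)$. This settles the case $g_q=r\sigma$. Otherwise $K$ contains $k+1$ data points.

If $g_q\ge r$, the same ball is large enough. If $g_q<r$, the $k+1$ points lie in the shell $\rho_q\le|z-q|\le\rho_q+1$. For $m\ge3$, a slab of width 2 meets a shell of width 2 and radius $O(r)$ in volume $O(r^{m-2})$. By packing, a slab of width 1 holds only $O(\tau^{m-2})$ of our points. For large $C_0$, the width of $K$ therefore exceeds 1 in every direction. By John's theorem, $K$ contains a ball of radius $1/(2m)$.

In both cases the inradius of $K$ is $\Omega(1)$, so $\operatorname{vol}(K+B(0,\frac12))=O(\operatorname{vol}K)$. The enlarged body contains $k+1$ balls of radius $\frac12$ with disjoint interiors. ∎

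Choose $o_q+E_q\subseteq S_q\subseteq o_q+mE_q$. Call $D_q=o_q+\frac12E_q$ the *core* of $q$, and $\lfloor\log_2\operatorname{vol}E_q\rfloor$ its *class*. Put $\Lambda=(8m)^m$.

**Lemma 3.** *If $p$ and $q$ have the same class and their cores meet, then $E_p\subseteq\Lambda E_q$ and $E_q\subseteq\Lambda E_p$.*

*Proof.* Assume $h_p\le h_q$. Take $z\in D_p\cap D_q$ and $w\in\frac12E_p$, so that $z\pm w\in S_p$. Since $G_q-G_p$ is affine,
$$G_q(z+w)+G_q(z-w)-2G_q(z)=G_p(z+w)+G_p(z-w)-2G_p(z)\le2h_p.$$
Hence $G_q(z\pm w)\le4h_q$. By (1), $2w\in4(S_q-S_q)\subseteq8mE_q$, so $E_p\subseteq8mE_q$.

Now map $E_q$ linearly to the unit ball. The semi-axes of $E_p$ become at most $8m$, and their product is at least $1/2$. Each is therefore at least $1/\Lambda$. ∎

### 3.2 Constructing the Lists

Process each class as follows until no query remains.

1. Pick the remaining query $p$ with the smallest $h_p$. Call it a *leader*.
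2. Remove all remaining queries $q$ of the class with $D_q\cap D_p\ne\emptyset$. They form the *group* of $p$.
3. List the distinct points $v_q$ of this group in ascending order of distance to $p$.

The leaders of one class have disjoint cores. All listed points lie within distance $r$ of the patch's cube.

### 3.3 Theoretical Analysis

**Theorem 4.** *The lists of a patch of scale $r$ satisfy the following.*

1. *For every query $q$ of the patch, some list contains $v_q$ preceded only by points among the $k$ nearest to $q$.*
2. *There are $O(r^m/k)$ lists.*
3. *Their total length is $O(r^{m-1}\log^2r)$.*

We prove the three statements in turn.

#### 3.3.1 The prefix property

The first statement depends on $q$ only through its ordering of $P$. So let $q\in\mathcal Q$ have leader $p$. Put $C_1=2m\Lambda$ and $W=o_p+C_1E_p$. By Lemma 3, $W$ contains every section of the group, and hence the whole list.

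Let $A=e_q-e_p=G_q-G_p$, and take $z\in D_p\cap D_q$. The ellipsoid $z+E_p/(2\Lambda)$ lies in $S_p\cap S_q$. Since $h_p\le h_q$, we have $|A|\le h_q$ on it. Dilating it about $z$ by $4C_1\Lambda$ covers $W$. As $A$ is affine,
$$|A|\le C_2h_q\ \text{ on }W,\qquad\text{where }C_2=1+4C_1\Lambda.\tag{2}$$
If $x$ is $v_q$ or precedes it in the list, then
$$e_q(x)=e_p(x)+A(x)\le e_p(v_q)+A(x)=A(x)-A(v_q)\le2C_2h_q.\tag{3}$$
The constant $C_2$ does not depend on η. Setting $\eta=1/(3C_2)$ gives $e_q(x)<g_q$, as required.

#### 3.3.2 The number of lists

The leaders of class $j$ have disjoint cores of volume $\Theta(2^j)$ inside a ball of radius $2r$. There are thus $O(r^m/2^j)$ of them. Lemma 2 gives $2^j=\Omega(k)$, so the sum over classes is $O(r^m/k)$. It also follows that there are $O(\log r)$ classes.

#### 3.3.3 The total length

Take any $q\in\mathcal Q$ as the origin. All of $\mathcal Q$ lies in $B(q,r/4)$. Beyond radius $r/3$, the function ψ therefore decreases at rate at least $r/6$ along each ray. It is also $9r$-Lipschitz on $B(q,4r)$. We draw two conclusions.

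**(a)** *The set $\{z\in B(q,2r):|\psi(z)|\le rt\}$ has volume $O(r^{m-1}t)$.* This is trivial for $t\ge r/8$. Otherwise the set avoids $B(q,r/3)$, where $\psi\ge-e_q>r^2/8$. It then meets each ray in length at most $12t$.

**(b)** *Distinct listed points subtend an angle $\Omega(1/r)$ at $q$.* Let $x,x'$ subtend the angle θ. Both have $\psi=0$ and lie at a radius in $[r/2,2r]$. Rotating $x$ onto the ray of $x'$ moves it by $O(r\theta)$ and changes ψ by $O(r^2\theta)$. The two radii therefore differ by $O(r\theta)$, and so $1\le|x-x'|=O(r\theta)$.

Now consider a list $Z$ with leader $p$. Let $q$ be a group member whose NN is last in $Z$, and let $\Sigma$ be the sphere of radius $\rho_q$ about $q$. By (3), all of $Z$ lies within $2C_2h_q/r$ of Σ. Define
$$W^+=W+B\big(0,\,2C_2(1+h_q/r)\big).$$
By Lemmas 2 and 3, $E_p$ has inradius $\Omega(1+h_q/r)$. Hence $\operatorname{vol}W^+=O(\operatorname{vol}D_p)$.

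Let $y\in W^+$ maximize the depth $\rho_q-|y-q|$, and call this depth $t$. Moving from $v_q$ toward $q$ shows that $1+h_q/r\le t\le r$.

Project $Z$ radially onto Σ. By (b), the projections are the centers of disjoint spherical caps of a small constant radius, all contained in $W^+$. The cones from $y$ over these caps lie in $W^+$ and have disjoint interiors. Each has volume $\Omega(t)$, because every tangent hyperplane of Σ is at distance at least $t$ from $y$. Therefore
$$|Z|=O(\operatorname{vol}(D_p)/t).\tag{4}$$

On $D_p$ we have $\psi\ge-e_p\ge-h_q$. By (2), we also have $\psi\le G_q-e_q\le(1+C_2)h_q+2rt$ there. So $|\psi|=O(rt)$ on $D_p$.

Fix a class and a dyadic range for $t$. The corresponding cores are disjoint, and by (a) their total volume is $O(r^{m-1}t)$. By (4), their lists have total length $O(r^{m-1})$. There are $O(\log^2r)$ choices of class and range. This proves Theorem 4. ∎

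### 3.4 An Optimal Order-Based Search

**Theorem 5.** *For $m\ge4$, there is an order-based search of cost $O(\tau^{m-2}+\log\Delta)$ for all τ-near queries.*

*Proof.* Take $k=\lceil C_0\tau^{m-2}\rceil$ and the least $H$ with $2^H\ge\max\{4\Delta,\sigma\}$. Start at any $y_H\in P$, and let $y_{i-1}$ be the point of $\Gamma_i(y_i)$ closest to $q$. This takes $O(\log\Delta)$ probes. By Lemma 1, $|y_i-q|\le2^{i+1}$ whenever $2^i\ge\rho_q$.

For the least $i$ with $2^i\ge\sigma$, probe all of $P\cap B(y_i,3\cdot2^i)$. This takes $O(k)$ probes and finds $v_q$ if $\rho_q\le\sigma$.

Otherwise $q$ belongs to a patch. For each scale $r=2^i$, collect the lists of the $O(1)$ patches whose cubes meet $B(y_i,2r)$. This yields $O(\tau^m/k)$ lists, including those of the patch of $q$.

Place a pointer at the start of each list and probe that point. Repeatedly advance the pointer whose point is closest to $q$, probing the next point and discarding exhausted lists. Until $v_q$ is probed, some pointer rests on one of the $k$ nearest points, by Theorem 4. Hence every point that a pointer leaves is among the $k$ nearest. This stage costs $k+O(\tau^m/k)=O(\tau^{m-2}+\tau^2)$. ∎

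## 4 A Proximity Graph on the Data Points

The search of Theorem 5 remembers which list it is following. Beam search does not: exploring a point follows its edges in every list that contains it. We limit the damage by replacing each list with a tree that few balls cut heavily.

### 4.1 The Construction

Given a list $Z$, arrange its points along a path with low crossing number, and build a balanced binary tree over that path. Label each node with the point of its subtree that comes first in $Z$. Draw an edge from the label of each node to the label of each child, when the two differ. The resulting *list tree* has three properties.

* Its out-degree is $O(\log\tau)$.
* Every $x\in Z$ is reachable from the first point of $Z$ through predecessors of $x$ in $Z$.
* Only $O(|Z|^{1-1/m}\log\tau)$ edges leave any ball. Indeed, such an edge comes from a node spanning a separated consecutive pair, and each pair is spanned by $O(\log\tau)$ nodes.

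Set
$$\beta=\frac{m^3}{m^2+2m-1}=m-2+\frac{5m-2}{m^2+2m-1},\qquad k=\lceil C_0\tau^\beta\rceil.$$
Then $m/2<\beta<m-2+\frac5{m+2}\le m-1$. Define $H$ as in Theorem 5.

**Definition 3 (List graph).** The vertex set is $P$. Each $x\in P$ has

* *net edges* to $\Gamma_i(x)$ for $1\le i\le H$;
* *head edges* to the first point of every list of every patch, of any scale $r$, whose cube meets $B(x,2r)$;
* its *tree edges* from all list trees.

Only $O(1)$ patches per scale contribute edges to $x$. By Theorem 4, the out-degree is
$$O\big(\log\Delta+(\tau^m/k)\log\tau\big)=O(\log\Delta+\tau^2\log\tau).$$

### 4.2 Theoretical Analysis

**Theorem 6.** *Let $m\ge3$ and $L\ge C\tau^\beta$ for a suitable constant $C$. From any entry point, beam search on the list graph finds the exact NN of every τ-near query at cost $O(\tau^\beta\log^3\Delta)$.*

*Proof.* Let $r$ be the least power of two that is at least $\max\{\rho_q,\sigma\}$. The closest probed point is always either explored already or explored next. By Lemma 1, within $H+1$ steps the search therefore explores a point $x\in B(q,2r)$. Since $\tau^m/k\le k$, these steps cost $O(k\log^2\Delta)$.

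We next find a ball about $q$ whose set $X$ of data points has size $O(k)$ and contains a path from a probed point to $v_q$.

* If $\rho_q>r/2$, then $q$ lies in a patch of scale $r$. Exploring $x$ probes the first point of the list given by Theorem 4. Let $X$ consist of those of the $k$ nearest points that lie in $B(q,2r)$. The list tree supplies the path.
* Otherwise $r<2\sigma$. Lemma 1, applied repeatedly with $v_q$ as the query, gives a path of net edges from $x$ to $v_q$ inside $B(q,4r)$. Let $X=P\cap B(q,4r)$.

Choose $C$ so that $|X|\le L$. Until $v_q$ is probed, the last probed vertex of the path is unexplored and in the queue. So the search continues, and it explores only points of $X$. It remains to count the out-neighbors of $X$.

Net edges contribute $O(k\log\Delta)$ of them. All other edges belong to patches within $O(\tau)$ of $q$. There are $O((\tau/s)^m)$ such patches of scale $s$, so head edges contribute $O((\tau^m/k)\log\tau)$.

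For one patch of scale $s$, Hölder's inequality and Theorem 4 give
$$\sum_Z|Z|^{1-1/m}=O\Big((s^{m-1}\log^2s)^{1-1/m}(s^m/k)^{1/m}\Big)=O\big(s^{m-1+1/m}k^{-1/m}\log^2\tau\big).$$
Summing over the patches and the powers of two $s\ge k^{1/m}$, the number of tree edges leaving $X$ is
$$O\Big(\sum_s\tau^m s^{-1+1/m}k^{-1/m}\log^3\tau\Big)=O\big(\tau^mk^{-(2m-1)/m^2}\log^3\tau\big)=O(\tau^\beta\log^3\tau).\qquad∎$$

**Remark.** If $\rho_q>\tau$, Lemma 1 still yields a 4-approximate NN within $O(\log\Delta)$ steps. Theorems 5 and 6 count distinct probes, as an implementation with a visited set would. The number of pointers read can be larger, up to $\tau^m\operatorname{polylog}\Delta$. We make no claim about construction time.

## 5 Lower Bounds

Throughout this section, τ is large and $R=\tau/4$. A search that never probes the NN has infinite cost.

### 5.1 All Order-Based Searches

**Theorem 7.** *For $m\ge3$, there is a dataset of diameter $O(\tau)$ on which every order-based search has cost $\Omega(\tau^{m-2})$ for some τ-near query. For randomized searches, this holds in expectation.*

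*Proof.* On the sphere of radius $R$ about the origin of $\mathbb R^{m-1}$, choose points $a_0,\dots,a_n$ with $n=\Omega(\tau^{m-2})$, pairwise distances at least 1, and strictly increasing first coordinates. Let $y_j\in[0,2R]$ be the first coordinate of $a_j-a_0$. Take $K\ge3$ with $2/K<\min_j(y_j-y_{j-1})/(4R)$. For $1\le i,j\le n$, define
$$x_0=(a_0,0),\qquad x_j=(a_j,\epsilon K^j),\qquad q_i=\Big(-\frac{\epsilon^2K^{2i}}{8R},0,\dots,0,\epsilon K^i\Big).$$
The dataset is $\{x_0,\dots,x_n\}$. For small $\epsilon>0$, every $q_i$ is τ-near, and
$$\frac{|x_j-q_i|^2-|x_0-q_i|^2}{\epsilon^2K^{2i}}=K^{2(j-i)}-2K^{j-i}+\frac{y_j}{4R}.$$

* For $j<i$, the right side lies strictly between $y_{j-1}/4R$ and $y_j/4R$.
* For $j=i$, it is negative.
* For $j>i$, it is at least 3 and increases with $j$.

So $q_i$ ranks the points as $x_0,x_1,\dots,x_n$, except that $x_i$ is moved to the front. Until it probes $x_i$, a deterministic search follows a sequence of probes that does not depend on $i$. Its average cost over $i$ is therefore at least $n/2$. Averaging over random choices gives the randomized bound. ∎

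### 5.2 Greedy Routing

**Proposition 8.** *On some dataset, greedy routing has cost $\Omega(\tau^{m-1})$ for some τ-near query, whatever the PG and its fixed entry point.*

*Proof.* Take a point $c$ and $n=\Omega(\tau^{m-1})$ points, pairwise at least 1 apart, on the sphere of radius τ about $c$. For each sphere point $v$, queries near the midpoint of $cv$ rank $c$ and $v$ first and second, in either order. An entry point $s\ne c$ must therefore have an edge to $c$.

Consider the queries that rank some $v$ first and $c$ second. Until $v$ is probed, the search probes $s$, then the out-neighbors of $s$, then those of $c$, and then stops. This fixed sequence must contain all $n$ sphere points. ∎

### 5.3 Bounded Precision

**Theorem 9.** *For $m\ge4$, there is a dataset with $O(\log\tau)$-bit coordinates such that, for every PG and every $L$, some entry point and some τ-near query give beam search cost $\Omega(\tau^{m-3})$.*

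*Proof.* Choose $n=\Theta(\tau^{m-3})$ points $a_j$, pairwise at least 2 apart, on the sphere of radius $R$ about the origin of $\mathbb R^{m-2}$. The dataset is $U\cup V$, where $U$ consists of the points $u_j=(a_j,0,0)$ and $V$ of the points $w_j=(a_j,2,j/n)$. We use two types of queries.

* *Type U:* $(\zeta a_i,0,0)$, with $\zeta=\tau^{-O(1)}$ small. It ranks $u_i$ first, then the rest of $U$, then $V$ in index order.
* *Type V:* $(0,s,i/n)$, with $4s-4+(i/n)^2=1/(2n^2)$. It ranks $w_i$ first, then $U$ in an order independent of $i$, then the rest of $V$.

These properties survive rounding to $O(\log\tau)$ bits. Let $T=\lfloor n/4\rfloor$. For $x\in P$, let $F(x)$ be the set of points of $U$ reachable from $x$ by paths whose other vertices all lie in $U$.

**Case 1: some $|F(x)|\ge\min\{L,T\}$.** Start at $x$ with a type V query. Until $w_i$ is probed, the search explores points of $U$ in an order independent of $i$, as long as the queue has an unexplored one. This lasts until the queue is full of explored points of $U$, which stops the search, or until at least $T$ points have been probed. The first $T$ probes thus follow a fixed sequence, which misses some $w_i$.

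**Case 2: every $|F(x)|<T$.** Use type U queries and any fixed entry. Begin a new phase whenever the entry or a point of $V$ is explored. A point of $V$ is explored only after all probed points of $U$ have been. By induction, the state at the start of each phase is independent of $i$.

Consider the last phase that begins with at most $T$ probed points, and let $x$ be its first vertex. Every $u_i$ found at cost at most $T$ is among those points or in $F(x)$. This accounts for fewer than $2T<n$ indices. ∎

## 6 Related Work

**PG-based methods.** The τ-near guarantee studied here is that of [14, 17]. The net edges follow Lu and Tao [15], who also prove size lower bounds for greedy routing in non-Euclidean doubling metrics. Proposition 8 uses the familiar fact that exact greedy routing needs the Delaunay edges. Beam search is known to help on random data [18] and to need a linear queue on particular graphs [1, 10]. Our lower bounds hold for all graphs. For queries in $P$, Conroy et al. [7] achieve $O(m\log|P|)$ probes with a variant of greedy search. Theorem 7 rules out such a bound for exact search outside $P$, already in $\mathbb R^3$.

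**Sources of the techniques.** Theorem 7 adapts an idea of Kane, Lovett, Moran and Zhang [13], whose lower bound for learning halfspaces in $\mathbb R^3$ moves one element of a fixed order. The additional point here is that $\tau^{m-2}$ separated points suffice to realize such orders at scale τ. Lemma 3 is a form of the engulfing property of Macbeath regions [3, 8] and of sections of convex functions [4]. Such regions have been applied to approximate NN search [2]. Cohen-Addad et al. study comparison-based linear optimization. As summarized in [7], their bounds for general point sets of bounded aspect ratio concern approximate solutions. Erickson [9] studies the related question of how the aspect ratio limits Delaunay complexity.

## 7 Conclusions

For $m\ge4$, exact search among τ-near queries has exponent $m-2$ when distances may only be compared. Beam search on a PG comes within $5/(m+2)$ of this exponent, while greedy routing loses at least 1 and the α-CG loses 2. It remains open whether a PG attains $m-2$ exactly, and whether the same bounds hold when pointer reads are charged.
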